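\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Abf}{\mathbf{A}}\newcommand{\Cbf}{\mathbf{C}}
\newcommand{\Fbf}{\mathbf{F}}\newcommand{\Gbf}{\mathbf{G}}
\newcommand{\Hbf}{\mathbf{H}}\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\Kbf}{\mathbf{K}}\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\Pbf}{\mathbf{P}}\newcommand{\bbf}{\mathbf{b}}
\newcommand{\cbf}{\mathbf{c}}\newcommand{\ebf}{\mathbf{e}}
\newcommand{\pbf}{\mathbf{p}}\newcommand{\qbf}{\mathbf{q}}
\newcommand{\rbf}{\mathbf{r}}\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}\newcommand{\zbf}{\mathbf{z}}
\newcommand{\zerobf}{\mathbf{0}}\newcommand{\deltabf}{\boldsymbol{\delta}}
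\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ucal}{\mathcal{U}}\newcommand{\Wcal}{\mathcal{W}}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\range}{range}

\title{A Short Proof of the Spiral Dynamic of PDHG for LP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual hybrid gradient method (PDHG) underlies several large-scale LP solvers. Liu and Lu showed that, between basis changes, its iterates are the sum of a uniform motion along a ray and a decaying rotation orthogonal to that ray. We give a short, self-contained proof of this theorem. The decay follows from completing the square in one quadratic form in two ways, once before a step and once after it. This replaces both the block diagonalization of the original proof and the convergence theory of nonexpansive operators, and it gives the sharp contraction factor at every step. We also make explicit a hypothesis that the original proof uses tacitly, namely that the projection does not alter a basic variable. We show that this hypothesis is necessary, and we give the exact trajectory without it.
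\end{abstract}

\section{Introduction}

Linear programming (LP) has three main families of algorithms, each with its own geometry. Simplex methods walk along the edges of a polyhedron, and interior point methods track a central path. The third family consists of first-order methods, led by the primal-dual hybrid gradient method (PDHG) \citep{cp} and the solver PDLP built on it \citep{pdlp}. \citet{liulu} identified the geometry of PDHG: while the basis stays fixed, the iterates wind around an explicit ray, advance along it at constant speed, and approach it. This spiral theorem is the main result of their paper and the source of their crossover algorithm.

The first contribution of this paper is a short proof of the spiral theorem (Theorem~\ref{thm:spiral}). The ray is itself a trajectory of the iteration, which gives the closed form. The ray direction lies in the kernels of the basic matrix and its transpose, and the rotation lies in their ranges, which gives the orthogonality. The substantial claim is that the rotation decays. For this we write the squared distance to the moving point on the ray, before and after a step, as a weighted sum of squares of the \emph{same} two vectors. The weights after the step are smaller.

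The second contribution concerns the statement. The original proof begins by treating each step within a phase as affine. However, the projection can stop a variable at zero without removing it from the basis, and the closed form then fails (Example~\ref{ex:clip}). We therefore state the assumption explicitly. We show that it is necessary and sufficient for the closed form to hold throughout a phase, and give a formula valid in every phase (Proposition~\ref{prop:clip}). There is no assumption on rank, feasibility or degeneracy.

\paragraph{Organization of the paper.}
Section~\ref{sec:related} compares the argument with earlier ones. Section~\ref{sec:spiral} states the spiral theorem and two complements. Section~\ref{sec:cross} treats, for completeness, the other theorem of \citet{liulu}, which bounds the number of crossover steps. The whole proof of the spiral theorem is Appendix~\ref{apdx:spiral}, which uses no other result of this paper and none of the cited work.

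\paragraph{Notations.}
Vectors and matrices are bold. For an index set $B$, the symbols $\xbf_B$ and $\Abf_B$ denote the corresponding entries and columns, and for a primal-dual pair $\zbf=(\xbf,\ybf)$ we put $\zbf_B=(\xbf_B,\ybf)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\dagger$ for the Moore--Penrose inverse, and $\proj$ for Euclidean projection. A superscript in parentheses counts iterations.

\subsection{Related Work}\label{sec:related}

\paragraph{Spectral arguments.}
\citet{liulu} prove the spiral theorem by changing to the singular vectors of $\Abf_B$ and permuting the iteration matrix into $2\times2$ blocks. They bound the complex eigenvalues of the blocks, find the limit of the matrix powers, and finish with two pseudoinverse computations. \citet{llg} restate the result, describing the center and direction as least squares solutions and residuals. We use this description, which goes back to \citet{liulu}. The factor $\rho$ in Theorem~\ref{thm:spiral} is known as an asymptotic rate: see \citet{lfp}, who also use a singular value decomposition, and \citet[Remark~1]{llg}. Eventual spirals of first-order methods on nondegenerate problems were studied by \citet{pl}.

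\paragraph{Operator arguments.}
A second proof can be assembled from operator theory. PDHG is a proximal point method in a suitable norm \citep{hy}, hence firmly nonexpansive. The iterates of such an affine map converge once multiples of its infimal displacement vector are removed \citep{bm,moursi}. It then remains to identify this vector and the limit with the least squares formulas. In the same framework, \citet{adll} show that PDHG approaches a ray on infeasible LPs, and \citet{dirren} prove contractivity for smooth problems with an invertible coupling matrix.

We borrow two ideas from this literature: the norm, and the comparison with a trajectory that moves in a straight line \citep[Proposition~2.4]{bm}. The ingredient we have not seen elsewhere is the pair of identities \eqref{eq:key}, from which the decay can be read off. Compared with the spectral proof, we need no change of basis, no complex eigenvalues and no limit matrix. Compared with the operator proof, we need no resolvent, no firm nonexpansiveness, and no passage from vanishing differences to convergent iterates.

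\paragraph{Crossover.}
The scheme of primal and dual pushes and its analysis by rank go back to \citet{megiddo}. The random least squares directions and the bound of $n$ pushes are due to \citet{liulu}. Appendix~\ref{apdx:cross} only merges their two rank counts into one.

\section{Spiral Behavior of PDHG for LP}\label{sec:spiral}

Throughout, $\Abf\in\Rbb^{m\times n}$, $\bbf\in\Rbb^m$ and $\cbf\in\Rbb^n$ are the data of the LP
\begin{equation}\label{eq:lp}
\min\ \cbf^\top\xbf\quad\text{s.t.}\quad\Abf\xbf=\bbf,\ \ \xbf\ge\zerobf,
\end{equation}
whose dual maximizes $\bbf^\top\ybf$ subject to $\Abf^\top\ybf\le\cbf$.

\subsection{Preliminaries}

Fix a step size $\eta>0$ with $\eta\|\Abf\|<1$. From a point of $\Rbb^n_+\times\Rbb^m$, PDHG generates
\begin{equation}\label{eq:pdhg}
\begin{aligned}
\xbf^{(k+1)}&=\proj_{\Rbb^n_+}\big(\xbf^{(k)}-\eta(\cbf-\Abf^\top\ybf^{(k)})\big),\\
\ybf^{(k+1)}&=\ybf^{(k)}+\eta\big(\bbf-\Abf(2\xbf^{(k+1)}-\xbf^{(k)})\big).
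\end{aligned}
\end{equation}

\begin{definition}[PDHG basis and phase \citep{liulu}]\label{def:phase}
The non-basis of an iterate $(\xbf,\ybf)$ is $N=\{i:\xbf_i=0,\ \cbf_i-\Abf_i^\top\ybf>0\}$, and its basis $B$ is the complement of $N$. A phase is a run of consecutive iterates $\zbf^{(0)},\zbf^{(1)},\dots$ with a common pair $(B,N)$.
\end{definition}

\begin{definition}[Clipped step]
Within a phase, the step from $\zbf^{(k)}$ to $\zbf^{(k+1)}$ is clipped if the projection alters a basic coordinate, that is, if
\[
\rbf^{(k)}=\xbf_B^{(k+1)}-\big(\xbf_B^{(k)}-\eta(\cbf_B-\Abf_B^\top\ybf^{(k)})\big)\ne\zerobf.
\]
\end{definition}

Every iterate of a phase has $\xbf_N=\zerobf$. An unclipped step is therefore $\zbf_B^{(k+1)}=\Fbf(\zbf_B^{(k)})$, where the affine map $\Fbf(\xbf_B,\ybf)=(\xbf_B^+,\ybf^+)$ is defined by
\begin{equation}\label{eq:F}
\xbf_B^+=\xbf_B-\eta(\cbf_B-\Abf_B^\top\ybf),\qquad
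\ybf^+=\ybf+\eta\big(\bbf-\Abf_B(2\xbf_B^+-\xbf_B)\big).
\end{equation}
This is the recursion that \citet{liulu} take as the starting point of their proof. Its linear part is
\begin{equation}\label{eq:P}
\Pbf_B=\begin{bmatrix}\Ibf&\eta\Abf_B^\top\\-\eta\Abf_B&\Ibf-2\eta^2\Abf_B\Abf_B^\top\end{bmatrix}.
\end{equation}
We measure pairs $\ubf=(\pbf,\qbf)\in\Rbb^{|B|}\times\Rbb^m$ in the usual PDHG norm,
\begin{equation}\label{eq:norm}
\|\ubf\|_\Mbf^2=\|\pbf\|^2+2\eta\,\qbf^\top\Abf_B\pbf+\|\qbf\|^2.
\end{equation}
This form is positive definite because $\eta\|\Abf_B\|\le\eta\|\Abf\|<1$.

\subsection{PDHG Spiral Behavior}

\subsubsection{The Spiral within One Phase}

The following is Theorem~7 of \citet{liulu}, with the assumption behind \eqref{eq:F} written out and a rate added.

\begin{theorem}[The spiral behavior of PDHG]\label{thm:spiral}
Consider a phase with basis $(B,N)$ and initial point $\zbf^{(0)}$. Define the spiral center $\zbf_\vbf=(\xbf_\vbf,\ybf_\vbf)$ by
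\begin{equation}\label{eq:center}
\begin{aligned}
(\xbf_\vbf)_B&=(\Abf_B^\top\Abf_B)^\dagger\Abf_B^\top\bbf+\proj_{\ker\Abf_B}(\xbf_B^{(0)}),\qquad(\xbf_\vbf)_N=\zerobf,\\
\ybf_\vbf&=(\Abf_B\Abf_B^\top)^\dagger\Abf_B\cbf_B+\proj_{\ker\Abf_B^\top}(\ybf^{(0)}),
\end{aligned}
\end{equation}
and the ray direction $\vbf=(\vbf_\xbf,\vbf_\ybf)$ by
\begin{equation}\label{eq:ray}
\begin{aligned}
(\vbf_\xbf)_B&=-\eta\big[\cbf_B-\Abf_B^\top(\Abf_B\Abf_B^\top)^\dagger\Abf_B\cbf_B\big],\qquad(\vbf_\xbf)_N=\zerobf,\\
\vbf_\ybf&=\eta\big[\bbf-\Abf_B(\Abf_B^\top\Abf_B)^\dagger\Abf_B^\top\bbf\big].
\end{aligned}
\end{equation}
Put $\ubf^{(0)}=\zbf_B^{(0)}-(\zbf_\vbf)_B$. Then the following hold.
\begin{enumerate}
\item[(a)] Every iterate of the phase that is reached without a clipped step satisfies
\begin{equation}\label{eq:iter}
\zbf_B^{(k)}-(\zbf_\vbf)_B=\Pbf_B^k\ubf^{(0)}+k\vbf_B,\qquad\xbf_N^{(k)}=\zerobf.
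\end{equation}
\item[(b)] The two parts are orthogonal: $\vbf_B^\top\Pbf_B^k\ubf^{(0)}=0$ for all $k\ge0$.
\item[(c)] The rotation $\Pbf_B^k\ubf^{(0)}$ tends to $\zerobf$. More precisely, for all $k\ge0$,
\[
\|\Pbf_B^{k+1}\ubf^{(0)}\|_\Mbf\le\rho\,\|\Pbf_B^k\ubf^{(0)}\|_\Mbf,\qquad\rho=\sqrt{1-\eta^2\sigma^2}<1,
\]
where $\sigma$ is the least positive singular value of $\Abf_B$. If there is none, take $\rho=0$.
\end{enumerate}
\end{theorem}
Appendix~\ref{apdx:spiral} contains the proof.

The factor $\rho$ cannot be improved. By \eqref{eq:key}, we have $\|\Pbf_B\ubf\|_\Mbf=\rho\|\ubf\|_\Mbf$ whenever $\ubf=(\pbf,\zerobf)$ and $\Abf_B^\top\Abf_B\pbf=\sigma^2\pbf$.

\subsubsection{Understanding the Rotation}

The proof of Theorem~\ref{thm:spiral} does not use the eigenvalues of $\Pbf_B$. They do appear in the definition of a spiral ray in \citet[Definition~5]{liulu}, and the next proposition verifies the remaining conditions of that definition.

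\begin{prop}\label{prop:spectrum}
The matrix $\Pbf_B$ is diagonalizable over $\mathbb{C}$. Each eigenvalue other than $1$ is non-real and has modulus less than $1$. Every vector fixed by $\Pbf_B$ is orthogonal to $\ubf^{(0)}$.
\end{prop}
Appendix~\ref{apdx:spectrum} contains the proof.

\subsubsection{Clipping within One Phase}

A variable that the projection stops at zero leaves the basis only if its reduced cost is still positive after the dual update. This can fail, so Definition~\ref{def:phase} alone does not imply \eqref{eq:iter}.

\begin{example}[A clipped step without a basis change]\label{ex:clip}
Run PDHG on $\min\{4x:x=9,\ x\ge0\}$ with $\eta=1/2$ from $\zbf^{(0)}=(1,0)$. The projection replaces $-1$ by $0$, and $\zbf^{(1)}=(0,5)$. The new reduced cost is $4-5<0$, so both iterates have $B=\{1\}$. Here $\zbf_\vbf=(9,4)$ and $\vbf=\zerobf$, and \eqref{eq:iter} would give $\zbf^{(1)}=(-1,6)$.
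\end{example}

The discrepancy can be computed exactly. The projection residuals $\rbf^{(k)}$ that describe it are also used by \citet{llg} in their study of finite identification.

\begin{prop}\label{prop:clip}
Every iterate of every phase satisfies
\begin{equation}\label{eq:clip}
\zbf_B^{(k)}-(\zbf_\vbf)_B=\Pbf_B^k\ubf^{(0)}+k\vbf_B+\sum_{j=0}^{k-1}\Pbf_B^{k-1-j}\begin{bmatrix}\rbf^{(j)}\\-2\eta\Abf_B\rbf^{(j)}\end{bmatrix}.
\end{equation}
In particular, the iterates $\zbf^{(0)},\dots,\zbf^{(\ell)}$ of a phase all satisfy \eqref{eq:iter} if and only if no step between them is clipped.
\end{prop}
Appendix~\ref{apdx:clip} contains the proof. Thus Theorem~\ref{thm:spiral} covers every phase for which the original statement is true.

\section{Crossover along Spiral Rays}\label{sec:cross}

In this section $\Abf$ has full row rank and $(\xbf,\ybf)$ is a primal-dual optimal pair for \eqref{eq:lp}. Let $S=\{i:\xbf_i>0\}$ and $D=\{i:\Abf_i^\top\ybf=\cbf_i\}$, both updated as the pair moves. For $\eta=1$, the directions \eqref{eq:ray} are the projections of $-\cbf_B$ and $\bbf$ onto the two kernels, and each costs one least squares solve. The crossover of \citet{liulu} uses them with random vectors $\tilde\cbf$ and $\tilde\bbf$, drawn afresh at each push from distributions with a density.
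\begin{enumerate}
\item \emph{Primal push.} While $\ker\Abf_S\ne\{\zerobf\}$, set $\deltabf_S=-\proj_{\ker\Abf_S}(\tilde\cbf_S)$ and $\deltabf_i=0$ for $i\notin S$. Negate $\deltabf$ if $\deltabf\ge\zerobf$. Move $\xbf$ along $\deltabf$ as far as $\xbf\ge\zerobf$ permits.
\item \emph{Dual push.} While $\ker\Abf_D^\top\ne\{\zerobf\}$, set $\deltabf=\proj_{\ker\Abf_D^\top}(\tilde\bbf)$. Negate $\deltabf$ if $\Abf^\top\deltabf\le\zerobf$. Move $\ybf$ along $\deltabf$ as far as $\Abf^\top\ybf\le\cbf$ permits.
\item \emph{Linear independence check.} Extend $\Abf_S$ by columns of $\Abf_D$ to a nonsingular $m\times m$ matrix.
\end{enumerate}

The following is their Theorem~11. As in their count, the loop tests are not charged.

\begin{theorem}\label{thm:cross}
With probability $1$, the procedure returns a primal-dual optimal vertex solution after at most $n$ pushes, and hence after at most $n$ least squares solves.
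\end{theorem}
Appendix~\ref{apdx:cross} contains the proof.

\section{Conclusions and Discussions}

The spiral of PDHG follows from the orthogonality of kernel and range, together with two ways of completing a square. The second fact also shows that the known asymptotic rate is a contraction factor from the first step of a phase onward.

The trajectory stays on one spiral until the basis changes or a step is clipped. After a clipped step, Theorem~\ref{thm:spiral} applies again from the new iterate, with the same $\Pbf_B$ and $\vbf$ and a recomputed center. An analysis that counts the spiral pieces of a PDHG trajectory should therefore count both kinds of events.

\begin{thebibliography}{99}

\bibitem[Applegate et~al.(2021)]{pdlp}
D.~Applegate, M.~D\'iaz, O.~Hinder, H.~Lu, M.~Lubin, B.~O'Donoghue, and W.~Schudy.
Practical large-scale linear programming using primal-dual hybrid gradient.
\emph{Advances in Neural Information Processing Systems}, 34, 2021.

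\bibitem[Applegate et~al.(2024)]{adll}
D.~Applegate, M.~D\'iaz, H.~Lu, and M.~Lubin.
Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming.
\emph{SIAM Journal on Optimization}, 34, 2024. arXiv:2102.04592.

\bibitem[Bauschke and Moursi(2016)]{bm}
H.~H. Bauschke and W.~M. Moursi.
The Douglas--Rachford algorithm for two (not necessarily intersecting) affine subspaces.
\emph{SIAM Journal on Optimization}, 26, 2016. Numbering as in arXiv:1504.03721.

\bibitem[Chambolle and Pock(2011)]{cp}
A.~Chambolle and T.~Pock.
A first-order primal-dual algorithm for convex problems with applications to imaging.
\emph{Journal of Mathematical Imaging and Vision}, 40, 2011.

\bibitem[Dirren et~al.(2025)]{dirren}
C.~Dirren, M.~Bianchi, P.~D. Grontas, J.~Lygeros, and F.~D\"orfler.
Contractivity and linear convergence in bilinear saddle-point problems: An operator-theoretic approach.
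\emph{AISTATS}, PMLR 258, 2025. arXiv:2410.14592.

\bibitem[He and Yuan(2012)]{hy}
B.~He and X.~Yuan.
Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective.
\emph{SIAM Journal on Imaging Sciences}, 5, 2012.

\bibitem[Liang et~al.(2018)]{lfp}
J.~Liang, J.~Fadili, and G.~Peyr\'e.
Local linear convergence analysis of primal-dual splitting methods.
\emph{Optimization}, 67, 2018. arXiv:1705.01926.

\bibitem[Liu and Lu(2026)]{liulu}
T.~Liu and H.~Lu.
A new crossover algorithm for LP inspired by the spiral dynamic of PDHG.
\emph{INFORMS Journal on Computing}, 2026. doi:10.1287/ijoc.2024.0996. Numbering as in arXiv:2409.14715.

\bibitem[Liu et~al.(2026)]{llg}
T.~Liu, H.~Lu, and D.~Ge.
On finite identification in PDHG for linear programming.
Preprint, arXiv:2612.41255.

\bibitem[Megiddo(1991)]{megiddo}
N.~Megiddo.
On finding primal- and dual-optimal bases.
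\emph{ORSA Journal on Computing}, 3, 1991.

\bibitem[Moursi(2018)]{moursi}
W.~M. Moursi.
The forward-backward algorithm and the normal problem.
\emph{Journal of Optimization Theory and Applications}, 176, 2018. arXiv:1608.02240.

\bibitem[Poon and Liang(2020)]{pl}
C.~Poon and J.~Liang.
Geometry of first-order methods and adaptive acceleration.
Preprint, 2020.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:spiral}}\label{apdx:spiral}

\begin{proof}[Proof of Theorem~\ref{thm:spiral}]
Let $\Ucal=\range\Abf_B^\top\times\range\Abf_B$, so that $\Ucal^\perp=\ker\Abf_B\times\ker\Abf_B^\top$. The pseudoinverse terms in \eqref{eq:center} are the minimum-norm least squares solutions of $\Abf_B\xbf_B=\bbf$ and $\Abf_B^\top\ybf=\cbf_B$. They form a point of $\Ucal$, and the other terms form the projection of $\zbf_B^{(0)}$ onto $\Ucal^\perp$. Hence $\ubf^{(0)}\in\Ucal$. The direction \eqref{eq:ray} consists of the scaled residuals,
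\[
(\vbf_\xbf)_B=-\eta(\cbf_B-\Abf_B^\top\ybf_\vbf),\qquad\vbf_\ybf=\eta\big(\bbf-\Abf_B(\xbf_\vbf)_B\big),
\]
and the normal equations say that $\vbf_B\in\Ucal^\perp$.

\medskip\noindent(a) Since $\Abf_B(\vbf_\xbf)_B=\zerobf$ and $\Abf_B^\top\vbf_\ybf=\zerobf$, the two increments in \eqref{eq:F} equal these scaled residuals at every point of the ray. Thus
\begin{equation}\label{eq:raystep}
\Fbf\big((\zbf_\vbf)_B+k\vbf_B\big)=(\zbf_\vbf)_B+(k+1)\vbf_B.
\end{equation}
The difference of two trajectories of $\Fbf$ is multiplied by $\Pbf_B$ at each step, which gives \eqref{eq:iter}.

\medskip\noindent(b) Put $\Kbf=\eta\Abf_B$, $\Gbf=\Ibf-\Kbf^\top\Kbf$ and $\Hbf=\Ibf-\Kbf\Kbf^\top$. By \eqref{eq:P}, the image $(\pbf^+,\qbf^+)$ of $\ubf=(\pbf,\qbf)$ under $\Pbf_B$ is determined by
\begin{equation}\label{eq:step}
\pbf^+=\pbf+\Kbf^\top\qbf,\qquad\qbf^++\Kbf\pbf^+=\Hbf\qbf.
\end{equation}
So $\Pbf_B$ maps $\Ucal$ into $\Ucal$, and $\Pbf_B^k\ubf^{(0)}\in\Ucal$ is orthogonal to $\vbf_B\in\Ucal^\perp$.

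\medskip\noindent(c) Completing the square in \eqref{eq:norm} in either variable gives
\[
\|(\pbf,\qbf)\|_\Mbf^2=\|\pbf+\Kbf^\top\qbf\|^2+\qbf^\top\Hbf\qbf=\pbf^\top\Gbf\pbf+\|\qbf+\Kbf\pbf\|^2.
\]
Apply the first form to $\ubf$ and the second to $\Pbf_B\ubf$. By \eqref{eq:step},
\begin{equation}\label{eq:key}
\begin{aligned}
\|\ubf\|_\Mbf^2&=(\pbf^+)^\top\pbf^++\qbf^\top\Hbf\qbf,\\
\|\Pbf_B\ubf\|_\Mbf^2&=(\pbf^+)^\top\Gbf\pbf^++\qbf^\top\Hbf^2\qbf.
\end{aligned}
\end{equation}
If $\ubf\in\Ucal$, then $\pbf^+\in\range\Kbf^\top$ and $\qbf\in\range\Kbf$. The symmetric matrices $\Gbf$ and $\Hbf$ preserve these respective subspaces, and their eigenvalues there lie in $(0,\rho^2]$, by $\|\Kbf\|<1$ and the definition of $\sigma$. Each term in the second line of \eqref{eq:key} is therefore at most $\rho^2$ times the term above it. Hence $\|\Pbf_B\ubf\|_\Mbf\le\rho\|\ubf\|_\Mbf$ on $\Ucal$, and we take $\ubf=\Pbf_B^k\ubf^{(0)}$.
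\end{proof}

\section{Proof of Proposition~\ref{prop:spectrum}}\label{apdx:spectrum}

\begin{proof}[Proof of Proposition~\ref{prop:spectrum}]
In the notation of Appendix~\ref{apdx:spiral}, let $\Cbf=\operatorname{diag}(\Gbf,\Hbf)$. This matrix is symmetric with eigenvalues in $(0,1]$, and it commutes with $\Pbf_B$ because $\Kbf\Gbf=\Hbf\Kbf$. Its eigenspaces therefore span the whole space and are invariant under $\Pbf_B$. Moreover,
\[
(\Pbf_B-\Cbf)^2=\begin{bmatrix}\Kbf^\top\Kbf&\Kbf^\top\\-\Kbf&-\Kbf\Kbf^\top\end{bmatrix}^2=\Cbf^2-\Cbf.
\]
On $\ker(\Cbf-\Ibf)=\Ucal^\perp$, the matrix $\Pbf_B$ is the identity. On the eigenspace of $\Cbf$ for $\gamma\in(0,1)$, it is annihilated by the polynomial $(t-\gamma)^2+\gamma(1-\gamma)$, whose roots are distinct, non-real and of modulus $\sqrt\gamma$. Hence $\Pbf_B$ is diagonalizable with eigenvalues as claimed. Its fixed space is $\Ucal^\perp$, which is orthogonal to $\ubf^{(0)}\in\Ucal$.
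\end{proof}

\section{Proof of Proposition~\ref{prop:clip}}\label{apdx:clip}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
Comparing \eqref{eq:pdhg} with \eqref{eq:F} gives $\zbf_B^{(k+1)}=\Fbf(\zbf_B^{(k)})+(\rbf^{(k)},-2\eta\Abf_B\rbf^{(k)})$. Put $\ebf^{(k)}=\zbf_B^{(k)}-(\zbf_\vbf)_B-k\vbf_B$ and subtract \eqref{eq:raystep}:
\[
\ebf^{(k+1)}=\Pbf_B\ebf^{(k)}+(\rbf^{(k)},-2\eta\Abf_B\rbf^{(k)}),\qquad\ebf^{(0)}=\ubf^{(0)}.
\]
Induction gives \eqref{eq:clip}. If no step is clipped, the sum there vanishes. If $j$ is the first index with $\rbf^{(j)}\ne\zerobf$, then the sum for $k=j+1$ has primal part $\rbf^{(j)}$, so \eqref{eq:iter} fails for that $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cross}}\label{apdx:cross}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
The primal and dual directions belong to the two factors of
\[
\Wcal=\{\deltabf\in\ker\Abf:\deltabf_i=0\text{ for all }i\notin S\}\times\ker\Abf_D^\top,\qquad\dim\Wcal\le(n-m)+m=n.
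\]
The projection of a random vector with a density onto a nonzero subspace is nonzero with probability $1$. In a dual push, full row rank then gives $\Abf^\top\deltabf\ne\zerobf$. After the choice of sign, each move is thus blocked at a finite distance by an index $j$, with $\deltabf_j<0$ in a primal push and $\Abf_j^\top\deltabf>0$ in a dual push.

A push preserves feasibility, adds no index to $S$, and removes none from $D$. So the complementary slackness relation $S\subseteq D$ persists, and $\Wcal$ can only shrink. The blocking index leaves $S$ or enters $D$, which excludes the direction just used from its factor of $\Wcal$. Each push therefore lowers $\dim\Wcal$, and there are at most $n$ pushes.

At termination the columns of $\Abf_S$ are independent and those of $\Abf_D$ span $\Rbb^m$. Hence there is a set $B$ with $S\subseteq B\subseteq D$ and $\Abf_B$ square and nonsingular. Then $\xbf$ vanishes off $B$, $\xbf_B=\Abf_B^{-1}\bbf$ and $\ybf=(\Abf_B^\top)^{-1}\cbf_B$. Both points are feasible, so $B$ is an optimal basis.
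\end{proof}

\end{document}
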